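# Limits on the Local Acceleration from Subspace Projection in Spectral Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The low-rank projected proximal gradient (LPPG) method of Yao and Dai recovers a sum of $r$ exponentials from some of its samples. It adds a subspace projection step to a modified proximal gradient (MPG) iteration. We ask how much this step can gain. We treat noiseless one-dimensional signals whose samples determine the parameters to first order, with $N\times N$ Hankel matrices, $N\ge2r$, and no Tikhonov term. Let $K_{\rm MPG}$ and $K_{\rm LPPG}$ be the asymptotic local convergence times. For undamped signals we prove
$$K_{\rm MPG}\le10^{7r}K_{\rm LPPG}^{\lfloor\log_2r\rfloor+2},$$
uniformly in the signal size, the sampling set and the Hankel enforcement parameter. The exponent is optimal up to an additive $O(\log\log r)$. For undamped frequencies separated by $1/((1-\epsilon)N)$ with $\epsilon$ fixed, the speedup is at most quadratic, and three tones attain this order. Just below separation $1/N$ the quadratic law fails. We construct signals with one burst of missing samples for which, with a small enforcement parameter, $K_{\rm LPPG}<2$ while $K_{\rm MPG}\ge e^{c\sqrt N}$.

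## I. Introduction

Signals in radar, spectroscopy and channel estimation are often modeled as short sums of complex exponentials. The Hankel matrix of such a spectrally sparse signal (SSS) has low rank, so missing samples can be recovered by structured matrix completion [2]. At large scale this is usually done by non-convex iterations on rank-$r$ matrices [3].

Yao and Dai [1] proposed an iteration with two steps. The MPG step moves along the gradient and truncates to rank $r$. The subspace projection step freezes the row and column spaces and optimizes the remaining $r\times r$ core. In their operation count, this second step raises the cost of an iteration from $O(r^2n+rn\log n)$ to $O(r^4n+r^3n\log n)$, where $n$ is the signal length. Their experiments show that it saves iterations, but their convergence bound does not distinguish LPPG from MPG. We determine how the local rates of the two methods can be related.

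### A. Related Work

*Refitting steps:* A least-squares refit on the current support underlies subspace pursuit [4] and hard thresholding pursuit [5]. With noiseless data it finishes the recovery once the support is correct. The matrix analogue appears as SVP-Newton in [6]. Wu, Cai, Xu and Yang [7] refit over the whole tangent space and prove quadratic convergence for SSS recovery from Gaussian measurements. The core is much smaller than the tangent space, and we know of no earlier bound on the acceleration it can give under entrywise sampling.

*Local rates:* The exact asymptotic rate of projected gradient descent is derived in [8]. Rates for methods that eliminate a block of variables go back at least to [9]. Proposition 1 applies these standard ideas. Our contribution is the comparison of the two resulting rates.

*Conditioning:* Moitra [10] showed that Fourier–Vandermonde matrices with $N$ rows undergo a conditioning transition at separation $1/N$. Our examples also draw on three known phenomena:

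- Amplitudes of nearly colliding nodes are worse conditioned than the nodes themselves [11].
- A short sequence can be exponentially concentrated in a frequency band [12].
- A grid of $N$ points controls polynomials of degree up to a small multiple of $\sqrt N$ [13].

### B. Our Contributions

All results concern asymptotic local rates in the noiseless setting of Section II.

1. **A lower bound for LPPG.** The time $K_{\rm MPG}$ is at most $K_{\rm LPPG}^{\lfloor\log_2r\rfloor+2}$ times an explicit factor. This factor depends only on $r$ and on the mean decay across the window (Theorem 1).
2. **A sharp quadratic law.** For undamped frequencies separated by $1/((1-\epsilon)N)$, the exponent is $2$ and the factor depends only on $\epsilon$ (Theorem 2). Three tones attain this exponent (Theorem 3).
3. **The logarithm is necessary.** For undamped signals of order at most $r$, the best exponent is $\log_2r+O(\log\log r)$ (Theorem 4).
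4. **A transition at separation $1/N$.** At separation $(1-o(1))/N$ and with a small enforcement parameter, the projection step can reduce a time of $e^{c\sqrt N}$ to less than $2$ (Theorem 5).

### C. Notation

Vector and matrix entries are indexed from zero, and $\|\cdot\|$ is the Euclidean or Frobenius norm. For $x\in\mathbb C^n$ with $n=2N-1$, the $N\times N$ Hankel matrix is $(\mathcal Hx)_{ij}=x_{i+j}$. Its $a$th antidiagonal has $w_a=\min(a+1,n-a)$ entries. The operator $\mathcal P_\Omega$ keeps the entries indexed by $\Omega$, and $\mathcal T_r$ is the rank-$r$ truncated SVD. We identify a vector $v$ with the polynomial $v(z)=\sum_lv_lz^l$.

### D. Organization

Section II defines the methods and their rates. Section III states the lower bounds, and Section IV gives the examples. Section V concludes, and Section VI contains the proofs.

## II. The Optimization Formulation

Consider the signal
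$$x^\star_a=\sum_{j=1}^rb_jz_j^a,\qquad z_j=e^{2\pi\mathrm if_j-\tau_j},$$
with distinct nodes $z_j$, amplitudes $b_j\ne0$ and damping factors $\tau_j\ge0$. We assume $N\ge2r$ throughout. Put $\bar\tau=r^{-1}\sum_j\tau_j$ and $V=(z_j^i)\in\mathbb C^{N\times r}$. Then $H_\star=\mathcal Hx^\star=V\operatorname{diag}(b)V^{\mathsf T}$ has rank $r$.

Given a sampling set $\Omega$ and a Hankel enforcement parameter $\beta>0$, the method of [1] minimizes
$$F(H)=\min_x\Big\{\tfrac12\|\mathcal P_\Omega(x-x^\star)\|^2+\tfrac\beta2\|H-\mathcal Hx\|^2\Big\}$$
subject to $\operatorname{rank}H\le r$. The objective in [1] also contains a Tikhonov term with default coefficient $10^{-20}$, which we set to zero.

Write any matrix as $X=\mathcal Hy+Z$ with $Z$ orthogonal to the Hankel matrices. Minimizing over each $x_a$ gives $F(H)=\frac\beta2\|H-H_\star\|_Q^2$, where
$$\|X\|_Q^2=\langle X,\mathcal QX\rangle=\|Z\|^2+\sum_{a\in\Omega}\frac{w_a}{1+\beta w_a}|y_a|^2.\tag{1}$$
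The self-adjoint operator $\mathcal Q$ satisfies $0\preceq\mathcal Q\preceq\mathcal I$ and acts on each antidiagonal separately.

Let $\mathbb S(H)$ be the space of matrices whose column and row spaces lie in those of $H$. With the step size $1/\beta$ of [1], the iterations are as follows.

- **MPG** maps $H$ to $\mathcal T_r\big(H-\mathcal Q(H-H_\star)\big)$.
- **LPPG** replaces $H$ by the minimizer of $F$ on $\mathbb S(H)$ and then takes an MPG step.

We call an instance *admissible* if no nonzero signal of the form
$$y_a=\sum_{j=1}^r(p_j+q_ja)z_j^a\tag{2}$$
vanishes on $\Omega$. This says that the samples determine the nodes and amplitudes to first order.

Let $P$ be the orthogonal projector onto $(\operatorname{range}V)^\perp$. The tangent space and the core at $H_\star$ are
$$\mathbb T=\{X:PXP^{\mathsf T}=0\},\qquad\mathbb S=\{VCV^{\mathsf T}:C\in\mathbb C^{r\times r}\}.$$
Let $\mathbb B$ be the orthogonal complement of $\mathbb S$ in $\mathbb T$, and write $X_{\mathbb B}$ for the projection of $X$ onto it. For $E\in\mathbb T$ we have $\|E_{\mathbb B}\|^2=\|PE\|^2+\|EP^{\mathsf T}\|^2$. Define
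$$\lambda=\min_{E\in\mathbb T\setminus\{0\}}\frac{\|E\|_Q^2}{\|E\|^2},\qquad\mu=\min_{E\in\mathbb T\setminus\mathbb S}\frac{\|E\|_Q^2}{\|E_{\mathbb B}\|^2}.\tag{3}$$

**Proposition 1.** *An instance is admissible if and only if $\lambda>0$. In that case $\lambda\le\mu\le1$, and both methods converge to $H_\star$ from every sufficiently close rank-$r$ matrix. Over runs converging to $H_\star$, the supremum of $\limsup_k\|H_k-H_\star\|^{1/k}$ is $1-\lambda$ for MPG and $1-\mu$ for LPPG.*

We therefore define the *local convergence times*
$$K_{\rm MPG}=1/\lambda,\qquad K_{\rm LPPG}=1/\mu.$$
Each is within $1$ of the worst asymptotic number of iterations needed to divide the error by $e$.

## III. Lower Bounds for the LPPG Method

### A. Arbitrary Frequencies

**Theorem 1.** *Every admissible instance satisfies*
$$K_{\rm MPG}\le10^{7r}e^{N\bar\tau}\,K_{\rm LPPG}^{\lfloor\log_2r\rfloor+2}.$$

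The projection step helps greatly only when the errors that are hard to see on $\Omega$ lie near the core. Such an error remains hard to see after multiplication by a polynomial in time. If LPPG is fast, this product must either stay near the core or leave the tangent space.

We show that if all multipliers of degree below $k$ keep the error near the core, then all multipliers of degree below $2k$ keep it near the tangent space. They must then keep it near the core as well, at the cost of a factor of order $K_{\rm LPPG}^{1/2}$. After $\lfloor\log_2r\rfloor+1$ doublings there are too many multipliers for an $r$-dimensional column space.

### B. Separated Frequencies

Let $\Delta$ be the least distance between two frequencies modulo $1$, with $\Delta=1$ when $r=1$.

**Theorem 2.** *Let $2/N\le\epsilon<1$. Every admissible undamped instance with $\Delta\ge1/((1-\epsilon)N)$ satisfies*
$$K_{\rm LPPG}\ge10^{-4}\epsilon^4\sqrt{K_{\rm MPG}}.$$

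*Remark 1.* Adding tuned heavy-ball momentum [14] to the linearized MPG iteration gives the factor $(1-\sqrt\lambda)/(1+\sqrt\lambda)$, hence a time of order $\sqrt{K_{\rm MPG}}$. Under the hypotheses of Theorem 2, the projection step can beat this only by a factor bounded in terms of $\epsilon$.

## IV. Examples of Large Acceleration

The rates (3) do not depend on the amplitudes, so we specify only the nodes and the sampling set.

### A. Three Separated Tones

**Theorem 3.** *Fix $N\ge10$ and $\beta>0$. Take the nodes $1$ and $e^{\pm\mathrm i(2\pi/3+\delta)}$, and observe every index not divisible by $3$. For small $\delta>0$ the instance is admissible, and as $\delta\to0$,*
$$K_{\rm MPG}=\Theta(\delta^{-4}),\qquad K_{\rm LPPG}=\Theta(\delta^{-2}).$$

Thus the square root in Theorem 2 cannot be replaced by a larger power.

### B. Clustered Frequencies

Let $\kappa(r)$ be the infimum of the exponents $\kappa$ for which $K_{\rm MPG}/K_{\rm LPPG}^\kappa$ is bounded over all admissible undamped instances of order at most $r$.

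**Theorem 4.** *For each integer $L\ge3$ and each $0<\beta\le1$, there is a sequence of admissible undamped instances of fixed order $r=O(L^{12}2^L)$, with $N\to\infty$, such that*
$$K_{\rm MPG}\ge c_LN^{2L^2},\qquad K_{\rm LPPG}\le C_LN^{2L+4}.$$
*Here $c_L,C_L>0$ depend only on $L$. Consequently, as $r\to\infty$,*
$$\log_2r-12\log_2\log_2r-O(1)\le\kappa(r)\le\log_2r+2.$$

The construction makes almost every doubling in Theorem 1 necessary. It uses clusters of sizes $2^{L-1},2^{L-2},\dots,1$, together with a hidden error whose amplitudes decrease geometrically along them.

### C. A Burst of Missing Samples

**Theorem 5.** *Let $g$ be an integer with $1\le g\le\sqrt N/100$, and put $M=N+g$. Take the undamped frequencies $k/M$ for all integers $|k|\le M/6$. Observe every index except $N-1,\dots,N-1+g$. For every $\beta>0$ the instance is admissible, and*
$$K_{\rm LPPG}\le\frac{13}{11}(1+\beta N),\qquad K_{\rm MPG}\ge\frac{(4/3)^g}{2g+2}-1.$$

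Small $\beta$ is the choice recommended in [1] for noiseless data. For $\beta\le1/(2N)$, LPPG asymptotically at least halves the error per iteration. For $g=\lfloor\sqrt N/100\rfloor$ and large $N$, we have $K_{\rm MPG}\ge e^{c\sqrt N}$.

The separation here is $(1-o(1))/N$, so the threshold $1/N$ in Theorem 2 is sharp. Since $r\sim N/3$, the factor $10^{7r}$ in Theorem 1 cannot be replaced by $e^{o(\sqrt r)}$.

## V. Conclusions

For noiseless undamped signals, the largest possible local benefit of subspace projection depends on the frequency spacing. It is quadratic above separation $1/N$ with a fixed margin. It is polynomial, of degree about $\log_2r$, when the order is fixed and clusters are allowed. It can be as large as $e^{c\sqrt N}$ when the order grows.

These are worst-case statements about asymptotic rates with exact inner solves. We do not estimate the neighborhoods in which the rates apply, and these may be very small in Theorems 4 and 5. The best prefactor in Theorem 1 for undamped signals remains open between $e^{c\sqrt r}$ and $e^{Cr}$. We also do not determine its best dependence on damping.

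## VI. Proofs

Both lower bounds rest on one lemma. Let $A=\operatorname{diag}(t_0,\dots,t_{N-1})$ with $t_i=2i/(N-1)-1$, so that $A$ is a contraction.

**Lemma 1 (degree doubling).** *Suppose $\lambda>0$. Let $E\in\mathbb T$ satisfy $\|E\|=1$ and $\|E\|_Q^2=\lambda$. If $k$ is a power of two and $0\le j<k$, then*
$$\max\{\|PA^jE\|,\|EA^jP^{\mathsf T}\|\}\le9^{k-1}\sqrt\lambda\;\mu^{-(1+\log_2k)/2}.$$

*Proof.* From (3) and $\mathcal Q\preceq\mathcal I$ we have $\lambda\le\mu\le1$. For any matrix $X$, the matrix $X'=X-PXP^{\mathsf T}$ lies in $\mathbb T$. Hence
$$\sqrt\mu\,\|PX'\|\le\|X'\|_Q\le\|X\|_Q+\|PXP^{\mathsf T}\|.$$
Since $PX=PX'+PXP^{\mathsf T}$, and the same argument applies on the right,
$$\sqrt\mu\,\max\{\|PX\|,\|XP^{\mathsf T}\|\}\le\|X\|_Q+2\|PXP^{\mathsf T}\|.\tag{4}$$

Let $\mathcal DX=AX+XA$. This operator multiplies each antidiagonal by a number in $[-2,2]$. Because $\mathcal Q$ acts on each antidiagonal separately, $\|\mathcal D^jE\|_Q\le2^j\sqrt\lambda$.

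Let $a_k$ be the maximum of $\sqrt\lambda$ and of all $\|PA^jE\|$ and $\|EA^jP^{\mathsf T}\|$ with $j<k$. By (3), $a_1\le\sqrt{\lambda/\mu}$. For $j<2k$, each term of
$$\mathcal D^jE=\sum_{l=0}^j\binom jlA^lEA^{j-l}$$
has $l<k$ or $j-l<k$. Therefore $\|P(\mathcal D^jE)P^{\mathsf T}\|\le2^ja_k$, and (4) gives $\|P\mathcal D^jE\|\le3\cdot2^ja_k/\sqrt\mu$. The inverse expansion
$$A^jE=\sum_{l=0}^j\binom jl(\mathcal D^lE)(-A)^{j-l}$$
now yields $\|PA^jE\|\le3^{j+1}a_k/\sqrt\mu$ for $j<2k$. The same bound holds for $\|EA^jP^{\mathsf T}\|$.

Thus $a_{2k}\le9^ka_k/\sqrt\mu$, and the lemma follows by induction. ∎

### A. Proof of Proposition 1

Let $\chi(z)=\prod_j(z-z_j)$. The matrix $\mathcal Hy$ lies in $\mathbb T$ exactly when $u^{\mathsf T}(\mathcal Hy)v=0$ for all multiples $u,v$ of $\chi$ of degree below $N$. This expression pairs $y$ with the coefficients of $uv$. These products span the multiples of $\chi^2$ of degree below $n$.

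So the Hankel matrices in $\mathbb T$ form a space of dimension $2r$, consisting of the lifts of the signals (2). By (1), admissibility is equivalent to $\lambda>0$. The inequalities $\lambda\le\mu\le1$ were noted above.

We use two standard facts:

- Near $H_\star$, the map $\mathcal T_r$ is smooth, and its derivative at $H_\star$ is the orthogonal projector onto $\mathbb T$ [15].
- If a map is differentiable at a fixed point and its derivative has spectral radius $\varrho<1$, then the point is attracting and its worst root-convergence factor is $\varrho$ [16, §10.1].

We apply the second fact in a chart of the rank-$r$ manifold. Let $\mathcal Q_{\mathbb T}$ be the compression of $\mathcal Q$ to $\mathbb T$. The derivative of MPG is $\mathcal I-\mathcal Q_{\mathbb T}$, with spectral radius $1-\lambda$.

For $H$ near $H_\star$, the form $\mathcal Q$ is positive definite on $\mathbb S(H)$. The $\mathcal Q$-orthogonal projector $\Pi_H$ onto this space therefore depends smoothly on $H$. The projection step is $H\mapsto H-\Pi_H(H-H_\star)$, with derivative $\mathcal I-\Pi_{H_\star}$.

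Write $\mathcal Q_{\mathbb T}$ in blocks $Q_{ij}$ with respect to $\mathbb S\oplus\mathbb B$. The derivative of LPPG is
$$\begin{pmatrix}0&-Q_{11}^{-1}Q_{12}\\0&I-S\end{pmatrix},\qquad S=Q_{22}-Q_{21}Q_{11}^{-1}Q_{12}.$$
Here $0\prec S\preceq I$. Minimizing over the core component in (3) shows that the least eigenvalue of $S$ is $\mu$. The spectral radius is therefore $1-\mu$. ∎

### B. Proof of Theorem 1

We first show that every $u\in\mathbb C^N$ satisfies
$$\|u\|^2\le2(8e)^{2r}e^{N\bar\tau}\sum_{j=0}^r\|PA^ju\|^2.\tag{5}$$

Put $h=\lfloor N/(2r)\rfloor\ge N/(4r)$ and write $\prod_j(\xi-z_j^h)=\sum_{l=0}^rd_l\xi^l$. Then $\sum_l|d_l|\le2^r$, $d_r=1$ and $|d_0|^2\ge e^{-N\bar\tau}$. Define
$$(Gu)_i=\sum_{l=0}^rd_lu_{i+lh},\qquad0\le i<N-rh.$$
Since $GV=0$, we have $\|Gu\|\le2^r\|Pu\|$.

Fix $i$ and $l\in\{0,r\}$. Let $\phi(t)$ be the product of $t-t_{i+l'h}$ over $l'\in\{0,\dots,r\}\setminus\{l\}$. Its coefficient vector has norm at most $2^r$, and
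$$|\phi(t_{i+lh})|=r!\Big(\frac{2h}{N-1}\Big)^r\ge(2e)^{-r}.$$
By construction $(G\phi(A)u)_i=d_l\phi(t_{i+lh})u_{i+lh}$. The Cauchy–Schwarz inequality gives
$$e^{-N\bar\tau}(2e)^{-2r}|u_{i+lh}|^2\le4^r\sum_{j=0}^r|(GA^ju)_i|^2.$$
Sum over $i$ and both values of $l$. The indices $i+lh$ cover $\{0,\dots,N-1\}$ because $rh\le N/2$. This proves (5).

Apply (5) to each column of the matrix $E$ in Lemma 1. Take $k=2^{\lfloor\log_2r\rfloor+1}$, so that $r<k\le2r$. Then
$$1\le2(r+1)(8e)^{2r}81^{2r-1}e^{N\bar\tau}\,\lambda\,\mu^{-\lfloor\log_2r\rfloor-2}.$$
Since $(8e)^2\cdot81^2<3.2\cdot10^6$, the numerical factor is at most $10^{7r}$. ∎

### C. Proof of Theorem 2

Let $V_m$ consist of the first $m$ rows of $V$. The Montgomery–Vaughan inequality [17] gives
$$\big|\,\|V_mc\|^2-m\|c\|^2\big|\le\Delta^{-1}\|c\|^2.$$
Put $h=\lfloor\epsilon N/2\rfloor\ge\epsilon N/4$. For $N-h\le m\le N$ it follows that
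$$\tfrac12\epsilon N\|c\|^2\le\|V_mc\|^2\le2N\|c\|^2.\tag{6}$$

Take $E$ as in Lemma 1 and put $\eta=9\sqrt\lambda/\mu$. By the lemma with $k=2$, each of $\|PE\|$, $\|EP^{\mathsf T}\|$ and $\|PAE\|$ is at most $\eta$. By (1), $E$ is also within $\eta$ of a Hankel matrix.

Let $E_0=VCV^{\mathsf T}$ be the projection of $E$ onto $\mathbb S$. Then $\|E-E_0\|\le2\eta$ and $\|PAE_0\|\le3\eta$, and $E_0$ is within $3\eta$ of a Hankel matrix. Split $C=C_{\rm d}+C_{\rm o}$ into its diagonal and off-diagonal parts.

**1) The off-diagonal part.** For $0\le l\le h$, compare the submatrices $(E_0)_{i+l,j}$ and $(E_0)_{i,j+l}$ with $0\le i,j<N-l$. They would agree for a Hankel matrix, so their difference has norm at most $6\eta$. By (6),
$$\sum_{j,k}|z_j^l-z_k^l|^2|C_{jk}|^2\le\Big(\frac{12\eta}{\epsilon N}\Big)^2.\tag{7}$$

Fix $j\ne k$. Let $\theta\in[1/N,1/2]$ be the distance between their frequencies, and put $\phi(l)=|z_j^l-z_k^l|$. For $l_0=\min\{h,\lfloor1/(2\theta)\rfloor\}$ we have $\phi(l_0)\ge4l_0\theta\ge\epsilon$. Also $\phi(l_0)\le\phi(l)+\phi(|l-l_0|)$ for every $l$. Squaring and averaging shows that the mean of $\phi(l)^2$ over $0\le l\le h$ is at least $\epsilon^2/6$.

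Averaging (7) thus gives $\|C_{\rm o}\|\le30\eta/(\epsilon^2N)$. By (6),
$$\|VC_{\rm o}V^{\mathsf T}\|\le60\eta\epsilon^{-2}.$$

**2) The diagonal part.** Let $v_j$ be the column of $V$ with node $z_j$, and put $y=PAv_j$. Since $y-Av_j\in\operatorname{range}V$, the vector $(y_{i+h}-z_j^hy_i)_{i<N-h}$ equals $V_{N-h}c$ for some $c$ with $|c_j|=2h/(N-1)\ge\epsilon/2$. By (6), $4\|y\|^2\ge\epsilon^3N/8$. Consequently
$$\|PAVC_{\rm d}V^{\mathsf T}\|^2\ge\frac{\epsilon N}2\sum_j|C_{jj}|^2\|PAv_j\|^2\ge\frac{\epsilon^4N^2}{64}\|C_{\rm d}\|^2.$$
It follows that
$$\|VC_{\rm d}V^{\mathsf T}\|\le16\epsilon^{-2}(3\eta+60\eta\epsilon^{-2})\le1008\eta\epsilon^{-4}.$$

Adding the three contributions gives $1=\|E\|\le1070\eta\epsilon^{-4}\le10^4\epsilon^{-4}\sqrt\lambda/\mu$. ∎

### D. Proof of Theorem 3

Implied constants may depend on $N$ and $\beta$. Let $\omega=e^{2\pi\mathrm i/3}$, so the nodes are $\omega^je^{\mathrm ij\delta}$ for $j\in\{-1,0,1\}$. Take $E\in\mathbb T$ and put $\zeta=\|E\|_Q$.

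The space $\mathbb T$ depends continuously on $\delta$. Its Hankel subspace has dimension six for all small $\delta$, including $\delta=0$. The map sending $E\in\mathbb T$ to its non-Hankel part therefore has constant rank, so its least nonzero singular value is bounded below. Hence $E=\mathcal Hy+O(\zeta)$, where
$$y_a=\sum_j\omega^{ja}g_j(a),\qquad g_j(t)=(p_j+q_jt)e^{\mathrm ij\delta t}.$$
By (1), $y_a=O(\zeta)$ on $\Omega$.

For $c=1,2$, the function $G_c=\sum_j\omega^{jc}g_j$ is thus $O(\zeta)$ at six fixed points. It solves $\partial^2(\partial^2+\delta^2)^2G_c=0$. At $\delta=0$ the solutions are the polynomials of degree at most five, for which six values determine the initial data. By continuity this remains true, with a bounded inverse, for small $\delta$.

Each $g_j-g_0$ is a fixed linear combination of $G_1$ and $G_2$. Therefore
$$g_j^{(k)}(0)-g_0^{(k)}(0)=O(\zeta),\qquad k=0,1,2.$$
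Now $g_j''=2\mathrm ij\delta g_j'+j^2\delta^2g_j$ and $g_0''=0$. Taking $j=\pm1$ gives $\pm2\mathrm i\delta q_0+\delta^2p_0=O(\zeta)$. So $q_0=O(\zeta/\delta)$ and $p_0=O(\zeta/\delta^2)$. The same bounds follow for $p_j=g_j(0)$ and $q_j=g_j'(0)-\mathrm ij\delta g_j(0)$.

The terms containing $p_j$ lift into $\mathbb S$. Hence $\|E_{\mathbb B}\|=O(\zeta/\delta)$ and $\|E\|=O(\zeta/\delta^2)$. This proves admissibility and both upper bounds.

For the lower bounds take $g_j(t)=(1-\mathrm ij\delta t)e^{\mathrm ij\delta t}=1+O(\delta^2)$. Then $y_0=3$, while $y_a=O(\delta^2)$ on $\Omega$. So $\lambda=O(\delta^4)$. Theorem 2 with $\epsilon=1/2$ gives $\mu=O(\delta^2)$. ∎

### E. Proof of Theorem 4

**1) A polynomial with graded coefficients.** Wooley [18, Theorem 1.3] proved the following for every $k\ge2$. There are two integer lists of equal length, at most $k^2+k-2$, whose power sums agree for the exponents $1,\dots,k$ and differ for $k+1$.

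Apply this with $k=jL-1$ for $1\le j\le L$. We obtain Laurent polynomials
$$B_j(\omega)=\sum_i\varepsilon_{ji}\omega^{\nu_{ji}},\qquad\varepsilon_{ji}=\pm1.$$
Each has at most $2L^4$ terms, counted with repetition, and $B_j$ has a zero of exact order $jL$ at $\omega=1$.

Assign distinct primes $p_{ji}>2L$ of size $O(L^6)$ to all these terms. With $\Phi_p(s)=1+s+\dots+s^{p-1}$, define
$$\Psi(\xi)=\prod_{j,i}\Phi_{p_{ji}}\big(\varepsilon_{ji}(\omega^{\nu_{ji}}\xi)^{L+j}\big)=\sum_{u=0}^dc_u\xi^u.$$
The degree is $d=O(L^{12})$, and each $c_u$ is a Laurent polynomial in $\omega$. Expanding modulo $\xi^{2L+2}$ gives
$$c_0=1,\qquad c_{L+j}=B_j(\omega^{L+j})\quad(1\le j\le L).$$

At $\omega=1$ each factor has simple roots, and they are roots of unity. For the factor $(j,i)$, their orders are multiples of $p_{ji}$ and divisors of $2(L+j)p_{ji}$. The largest prime factor of the order is thus $p_{ji}$. So all $d$ roots are distinct.

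Let $M\to\infty$ through common multiples of these orders, and set $\omega=e^{2\pi\mathrm i/M}$. This multiplies each root by a fixed power of $\omega$. The roots of $\Psi$ are therefore $M$th roots of unity that converge to $d$ distinct points.

From now on, implied constants depend only on $L$. Put $\delta=M^{-L}$. Define the *level* of $u\le d$ as the largest $j\le L$ such that $c_u$ vanishes to order at least $jL$ at $\omega=1$. An index of level $j$ has $c_u=O(\delta^j)$. For $1\le j\le L$, the index $L+j$ has level $j$, and $|c_{L+j}|=\Theta(\delta^j)$.

**2) The instance.** Put $m=2^{L-1}$, $N=4mM$ and
$$\Omega=\{0\le a<n:\Psi(\omega^a)=0\}.$$
Give an index $u$ of level $j$ the multiplicity $m_u=\lfloor2^{L-1-j}\rfloor$, and put $m_u=0$ for $d<u<M$. The order is $r=\sum_um_u\le(d+1)m$.

We first allow repeated nodes. Let $V$ have the columns $(i^k\omega^{ui})_{i<N}$ with $k<m_u$, and define $P$, $\mathbb T$, $\mathbb S$, $\lambda$ and $\mu$ as in Section II. Step 6 separates the nodes.

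**3) MPG is slow.** Let $y_a=\sum_{u:\,m_u>0}c_u\omega^{ua}$. Then $\mathcal Hy\in\mathbb S$, and orthogonality gives $\|\mathcal Hy\|\ge N|c_0|=N$. The omitted coefficients have level $L$, so $y_a=O(\delta^L)$ on $\Omega$. By (1),
$$\lambda=O(\delta^{2L})=O(M^{-2L^2}).\tag{8}$$

**4) The form of a tangent error.** Take any $E=\mathcal Hy+Z\in\mathbb T$, decomposed as in (1), and put $\zeta=\|E\|_Q$. Then $\|Z\|\le\zeta$. Since $\beta\le1$, we also have $|y_a|\le\sqrt2\,\zeta$ on $\Omega$.

Write $(v\star y)_a=\sum_lv_ly_{a+l}$. Suppose $\deg v<N$ and $v$ vanishes to order at least $m_u$ at each $\omega^u$. Filtering both the rows and the columns of $E$ by $v$ then gives zero. Hence
$$|(v^2\star y)_a|\le\|v\|_1^2\,\zeta,\qquad0\le a\le2N-2-2\deg v.\tag{9}$$

First take $v=(z^M-1)^m$. Each residue class modulo $M$ contains $8m-1$ or $8m$ indices, and along it the differences of $y$ of order $2m$ are $O(\zeta)$. On each class, $y$ is therefore within $O(\zeta)$ of a polynomial of degree below $2m$. Expanding the coefficients in a discrete Fourier series gives, uniformly in $a$,
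$$y_a=\sum_{u=0}^{M-1}g_u(a/M)\omega^{ua}+O(\zeta),\qquad g_u(t)=\sum_{k<2m}g_{u,k}t^k.\tag{10}$$

Next fix $u$ and take
$$v=(z^M-1)^{m_u}\Big(\frac1M\sum_{l<M}\omega^{-ul}z^l\Big)^m.$$
This polynomial has the zeros required in (9), with $\|v\|_1\le2^m$ and $\deg v<N/2$. The filter $v^2$ annihilates every term of the sum in (10) except the $u$th. It replaces $g_u$ by $\mathcal M^{2m}\nabla^{2m_u}g_u$, where
$$\nabla g(t)=g(t+1)-g(t),\qquad\mathcal Mg(t)=\frac1M\sum_{l<M}g(t+l/M).$$

By (9), the resulting polynomial is $O(\zeta)$ at $t=0,\dots,2m-1$, so its coefficients are $O(\zeta)$. On polynomials of degree below $2m$, the operator $\mathcal M$ is triangular with unit diagonal and bounded entries, so its inverse is bounded. The kernel of $\nabla^{2m_u}$ consists of the polynomials of degree below $2m_u$. We conclude that
$$g_{u,k}=O(\zeta)\qquad\text{whenever }k\ge2m_u.\tag{11}$$
In particular, the terms with $u>d$ contribute $O(M\zeta)$ to (10).

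**5) LPPG is faster.** Each root $\xi$ of $\Psi$ corresponds to a residue class contained in $\Omega$. Interpolating at $2m$ points of that class gives
$$\sum_{u\le d}g_{u,k}\xi^u=O(M\zeta)\qquad\text{for every }k.$$
The polynomial $\sum_{u\le d}(g_{u,k}-g_{0,k}c_u)\xi^u$ therefore vanishes at $0$ and is $O(M\zeta)$ at the $d$ roots of $\Psi$. These $d+1$ points are uniformly separated, so
$$g_{u,k}=g_{0,k}c_u+O(M\zeta),\qquad0\le u\le d.\tag{12}$$

Let $u$ have level $j<L$, and let $k\ge m_u$. The index $u'=L+j+1$ satisfies $2m_{u'}\le m_u\le k$. Applying (11) and (12) at $u'$ gives $g_{0,k}=O(M\zeta\delta^{-j-1})$. Applying (12) at $u$ then gives
$$g_{u,k}=O(M\zeta/\delta).$$
For indices of level $L$, (11) already gives $g_{u,k}=O(\zeta)$.

The remaining terms of (10) have $k<m_u$ and lift into $\mathbb S$. So $E$ differs from an element of $\mathbb S$ by $O(M\zeta/\delta)$ in each entry, and $\|E_{\mathbb B}\|=O(M^2\zeta/\delta)$. Thus
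$$1/\mu=O(M^{2L+4}).\tag{13}$$

If $\zeta=0$, then (11) and (12) at $u=2L$ force $g_{0,k}=0$ for all $k$. They then force every $g_{u,k}$ to vanish, so $E=0$. Hence $\lambda>0$.

**6) Distinct nodes.** For each fixed $M$, replace $\omega^u$ by $m_u$ distinct nodes on the unit circle tending to it. Divided differences show that the span of their Vandermonde columns converges to $\operatorname{range}V$. The projectors onto $\mathbb T$ and $\mathbb B$ converge as well.

Because $\mathcal Q$ is positive definite on the limiting tangent space, both quantities in (3) converge. Sufficiently close nodes therefore give an admissible undamped instance satisfying (8) and (13).

It follows that $\kappa(r)\ge L^2/(L+2)>L-2$ whenever $r\ge CL^{12}2^L$, for an absolute constant $C$. Choosing the largest such $L$ gives the lower bound on $\kappa(r)$. The upper bound is Theorem 1. ∎

### F. Proof of Theorem 5

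Put $\omega=e^{2\pi\mathrm i/M}$. Let $I\subset\mathbb Z/M\mathbb Z$ index the powers of $\omega$ that are not nodes. These points fill the grid on a closed arc $\Gamma$ of length at least $\pi$. The order is $r=2\lfloor M/6\rfloor+1\le N/2$.

**1) A sampling inequality.** We claim that every polynomial $\psi$ of degree below $2g$ satisfies
$$\max_\Gamma|\psi|^2\le\frac1{12}\sum_{k\in I}|\psi(\omega^k)|^2.\tag{14}$$

Let $T$ be a real trigonometric polynomial of degree at most $m$, with $|T|\le1$ on $[-\pi/2,\pi/2]$. Separating its even and odd parts gives
$$T(\theta)=S_1\big(\sin\tfrac\theta2\big)+\cos\tfrac\theta2\;S_2\big(\sin\tfrac\theta2\big).$$
Here $\deg S_i\le2m$, and $|S_1|\le1$ and $|S_2|\le\sqrt2$ on $[-2^{-1/2},2^{-1/2}]$. On this interval Markov's inequality gives $|S_i'|\le4\sqrt2\,m^2\max|S_i|$. Hence $|T'|\le8m^2$ on $[-\pi/2,\pi/2]$.

Apply this to a rescaling of $T(\theta)=|\psi(e^{\mathrm i\theta})|^2$ on the half circles contained in $\Gamma$. We obtain $|T'|\le32g^2\max_\Gamma T$ on $\Gamma$. So $T\ge\frac12\max_\Gamma T$ on a subarc of length $1/(64g^2)$. That subarc contains at least $\lfloor M/(128\pi g^2)\rfloor\ge24$ grid points, which proves (14).

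**2) Errors supported on the burst.** By (1), $\ker\mathcal Q$ consists of the matrices $X=\mathcal Hy$ with $y$ supported on the missing indices. For such a matrix put
$$\varphi(z)=\sum_{l=0}^gy_{N-1+l}z^l,\qquad\rho=\sum_{k\in I}|\varphi(\omega^k)|^2.$$

The nodes are closed under conjugation, so $P$ is real and symmetric. Its range consists of the polynomials of degree below $N$ that vanish at the nodes. The reversal matrix $J$ preserves this range. The vector $XJv$ is the product $\varphi v$ truncated to degree below $N$.

The map $v\mapsto(M^{-1/2}v(\omega^k))_k$ is an isometry on polynomials of degree below $M$, and it sends $\operatorname{range}P$ into $\ell^2(I)$. Let $(v_s)$ be an orthonormal basis of a subspace of $\operatorname{range}P$. Let $\Pi$ be the orthogonal projector onto the image of that subspace. Since $\deg(\varphi v_s)<M$,
$$\sum_s\|\varphi v_s\|^2=\sum_{k\in I}|\varphi(\omega^k)|^2\,\Pi_{kk}.\tag{15}$$
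Taking the whole range and using $\Pi_{kk}\le1$ gives $\|XP\|^2\le\rho$.

Now take the subspace of elements with degree below $N-g=M-2g$. For these no truncation occurs, and $\varphi v$ again lies in $\operatorname{range}P$. So (15) is a lower bound for $\|PXP\|^2$.

The image of this subspace is the orthogonal complement in $\ell^2(I)$ of the sequences $\omega^{k(M-2g)}\psi(\omega^k)$ with $\deg\psi<2g$. By (14), $1-\Pi_{kk}\le1/12$ for each $k\in I$. We have proved
$$\tfrac{11}{12}\rho\le\|PXP\|^2\le\|XP\|^2\le\rho.\tag{16}$$
Since $X$ is symmetric,
$$\|X_{\mathbb B}\|^2=2\|XP\|^2-2\|PXP\|^2\le\tfrac2{11}\|PXP\|^2.\tag{17}$$

If $X\in\mathbb T$, then (16) gives $\rho=0$. As $|I|>g$, this forces $X=0$. The instance is therefore admissible.

**3) LPPG is fast.** Write $E\in\mathbb T$ as $X+Y$ with $X\in\ker\mathcal Q$ and $Y\perp\ker\mathcal Q$. By (1), $\|Y\|^2\le(1+\beta N)\|E\|_Q^2$. Also $PXP=-PYP$. Using (17) and the Cauchy–Schwarz inequality,
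$$\|E_{\mathbb B}\|\le\|Y_{\mathbb B}\|+\sqrt{2/11}\,\|PYP\|\le\sqrt{13/11}\,\|Y\|.$$
This is the bound on $K_{\rm LPPG}$.

**4) MPG is slow.** Take $\varphi(z)=((1+z)/2)^g$. Its coefficients sum to $1$, and each missing antidiagonal has at least $N-g\ge M/2$ entries. Hence $\|X\|^2\ge M/(2g+2)$.

On $\Gamma$ we have $|\varphi|^2\le(3/4)^g$, so (16) gives $\|PXP\|^2\le M(3/4)^g$. The matrix $E=X-PXP$ lies in $\mathbb T$ and satisfies $\|E\|_Q\le\|PXP\|$. Therefore
$$K_{\rm MPG}\ge\frac{\|X\|^2-\|PXP\|^2}{\|PXP\|^2}\ge\frac{(4/3)^g}{2g+2}-1.\qquad∎$$
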